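# Brownian Smoothing Without Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Shifting the mean of a simulator's Gaussian noise produces an approximate posterior trajectory in one pass. On an Euler grid this leaves a KL residual that no training removes, and the known $O(|\Delta|)$ bound on it assumes a uniformly bounded Hessian of the log future likelihood. In this paper, we remove that assumption. For nondegenerate additive noise, Lipschitz drift, and arbitrary observation kernels, we bound the residual by mutual informations, with optimal constants and no dimension factor. A bound of the same form holds, up to logarithms, when the drift is only bounded and measurable. For state-dependent or rank-deficient noise, bounded first derivatives and bounded Fisher information give the rate $O(|\Delta|)$. Finally, we show that the averaged residual diverges on the Double Well benchmark, although the sampler converges in total variation there and on Lorenz–96.

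## 1 Introduction

Smoothing infers the past trajectory of a random system from a complete record of noisy measurements. Linear Gaussian models admit an exact recursion (Rauch et al., 1965). Nonlinear models led to particle methods (Godsill et al., 2004), and later to methods that steer the simulator toward the observations with a control (Ruiz & Kappen, 2017).

Brownian Smoothing (Anonymous, 2026) learns such a control from simulations and applies it as a mean shift of each Gaussian input. Its main theorem splits the forward KL error into two trainable terms and a residual. The residual is then bounded by $rM^2T|\Delta|/2$. Here $r$ is the noise dimension, $T$ the horizon, and $M$ a uniform bound on the Hessian of the log future likelihood in the noise directions.

This hypothesis concerns the solution of the smoothing problem and is hard to check from the model. It already fails for the measurement $\sin X_T+\text{Gaussian noise}$. With quantized observations or a discontinuous drift, the Hessian need not exist. Bounds without curvature are known when the reference process is Brownian or Ornstein–Uhlenbeck (Conforti et al., 2023; Reeves & Pfister, 2025; Kaneko & Nakano, 2026), but smoothing involves nonlinear dynamics and many observations. Appendix A gives a fuller comparison.

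We bound the residual by the information that the observations carry. Theorem 1 treats Lipschitz drifts and arbitrary observations, and its constants cannot be improved. Theorem 2 assumes no continuity of either the drift or the likelihood, and its explicit dependence on dimension is logarithmic. Theorem 3 covers state-dependent and rank-deficient noise. The sampler is unchanged throughout.

Examples mark the limits of these results. Discontinuous observations can slow the rate to $\sqrt\Delta$, and Theorem 1 captures this order. For a cubic drift the averaged KL error can tend to infinity, so we prove a total variation bound for such models.

## 2 Problem Statement

Fix a grid $0=t_0<\dots<t_K=T$ with steps $\Delta_k=t_{k+1}-t_k$ and mesh $|\Delta|$. For Borel coefficients and any law of $X_0\in\mathbb R^d$, the simulator computes

$$X_{k+1}=\Phi_k(X_k)+\sqrt{\Delta_k}\,\sigma(t_k,X_k)\varepsilon_k,\qquad \Phi_k(x)=x+\Delta_kb(t_k,x).$$

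The inputs $\varepsilon_k$ are standard Gaussian in $\mathbb R^r$, independent of each other and of $X_0$. Given $X_0$ and the inputs, the observations $Y_j\sim g_j(\cdot\mid X_j)$, $1\le j\le K$, are independent. Each $g_j$ is any Markov kernel into a standard Borel space, and $Y_j$ is constant at unobserved times. We write $Y$ for the record and $Y_{>k}$ for its part after index $k$.

Let $\pi_k$ be the law of $\varepsilon_k$ given $(X_k,Y_{>k})$, and let $m_k=\sqrt{\Delta_k}\,u_k$ be its mean. Write $\mathcal N_a=\mathcal N(a,\mathrm{Id})$. The sampler $q$ draws an initial state and then draws $\varepsilon_k\sim\mathcal N_{\sqrt{\Delta_k}v_k}$, where $v_k=v_k(X_k,Y_{>k})$. Let $p$ be the posterior law of $(X_0,\varepsilon_{0:K-1})$. Theorem 1 of Anonymous (2026) states that, for almost every record,

$$D_{\rm KL}(p\|q)=D_{\rm KL}(p(X_0)\|q(X_0))+\frac12\sum_k\Delta_k\mathbb E_p|v_k-u_k|^2+\sum_k\mathbb E_pD_{\rm KL}(\pi_k\|\mathcal N_{m_k}).\tag{1}$$

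Our goal is to bound the average of the last term over records,

$$\mathcal R=\sum_{k=0}^{K-1}R_k,\qquad R_k=\mathbb E\,D_{\rm KL}(\pi_k\|\mathcal N_{m_k}).$$

This is the averaged error of the population optimum $q^*$, which has the exact initial law and $v_k=u_k$. By (1), a bound on $\mathcal R$ also bounds the error of any trained sampler once its two training errors are added.

## 3 Information in the Driving Noise

The total information about the driving noise is

$$\mathcal I=I(\varepsilon_{0:K-1};Y\mid X_0).$$

For $k<j$, the quantity $\iota_{k,j}=I(X_j;Y_j\mid X_k)$ measures what one observation reveals about the noise since time $t_k$. Dividing by the elapsed time and summing over observations gives the rates

$$\mathcal J=\sum_{j=1}^K\frac{\iota_{j-1,j}}{\Delta_{j-1}},\qquad \mathcal J_B=\sum_{j=1}^K\ \max_{k:\,0<t_j-t_k\le B^{-2}}\frac{\iota_{k,j}}{t_j-t_k}.$$

Conditional independence gives $\mathcal I\le\sum_j\iota_{0,j}$. All three quantities can therefore be bounded one observation at a time, without solving the smoothing problem.

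## 4 Theoretical Analysis

How much regularity does a mean shift need? We answer this in three steps. The first two take $\sigma=\mathrm{Id}$, which covers every constant invertible $\sigma$ in the coordinates $\sigma^{-1}X$. The third allows general noise. Proofs are in Appendix B.

### 4.1 Lipschitz drift

**Theorem 1 (Optimal information bound).** *Let $\sigma=\mathrm{Id}$ and $\kappa\ge0$. Suppose that*

$$|\Phi_k(x)-\Phi_k(x')|^2\le(1+\kappa\Delta_k)|x-x'|^2\quad\text{for all }k,x,x'.$$

*Then, for every grid, initial law, and family of observation kernels,*

$$\mathcal R\le\frac{|\Delta|}{1+\kappa|\Delta|}\,(\mathcal J+\kappa\mathcal I).\tag{2}$$

An $L$-Lipschitz drift satisfies the hypothesis with $\kappa=2L+L^2|\Delta|$. On a uniform grid with nonexpansive Euler maps, (2) becomes $\mathcal R\le\sum_j\iota_{j-1,j}$. The residual of the whole trajectory is then at most the total information that the observations carry about their immediately preceding inputs.

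### 4.2 Measurable drift

A discontinuous drift makes the discrete future likelihood discontinuous in general, even with smooth observations. The bound nevertheless survives.

**Theorem 2 (No regularity of drift or likelihood).** *Let $\sigma=\mathrm{Id}$, and let $b$ be Borel with $|b|\le B$. On a uniform grid with $0<B^2\Delta\le1/8$, put*

$$\ell=\log^2\frac1{B^2\Delta}+\log d.$$

*There is a universal constant $C$ such that, for every initial law and family of observation kernels,*

$$\mathcal R\le C\,\ell\,\Delta\,(\mathcal J_B+B^2\mathcal I+B^4T).\tag{3}$$

The proof compares bridges of the Euler chain with Brownian bridges. This shows that the optimal shifts are close to a martingale at every dyadic time scale, and a recursion across scales then controls their increments.

For Gaussian measurements both bounds become explicit.

**Corollary 1.** *Suppose the record consists of $n$ scalar measurements $\phi_i(X_{j_i})+\tau\xi_i$, with $1$-Lipschitz $\phi_i$ and independent standard Gaussian $\xi_i$. Let $v$ bound every $\mathbb E\operatorname{Var}(\phi_i(X_{j_i})\mid X_0)$. Under the hypotheses of Theorems 1 and 2, respectively,*

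$$\mathcal R\le\frac{n|\Delta|}2\Big[\frac1{\tau^2}+\kappa\log\Big(1+\frac v{\tau^2}\Big)\Big],\qquad \mathcal R\le C\ell\Delta\Big[\frac n{\tau^2}+nB^2\log\Big(1+\frac v{\tau^2}\Big)+B^4T\Big].$$

*One may always take $v=Te^{\kappa T}$ in the first case and $v=(\sqrt T+BT)^2$ in the second.*

The number of measurements replaces the noise dimension. No mixing is assumed, and neither bound grows exponentially with the horizon.

### 4.3 State-dependent and rank-deficient noise

Call the model *regular* if two conditions hold. First, $b$ and $\sigma$ are $C^1$ in $x$, and their first derivatives and their values at $x=0$ are bounded by $L$. Second, each $g_j$ has a positive density $g_j(y\mid x)$ which, for each $y$, is bounded and $C^1$ in $x$ with bounded gradient. Its score $\nabla_x\log g_j$ is centered and has a covariance $F_j(x)$ that is bounded in $x$. No second derivative is required.

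**Theorem 3 (General noise).** *Consider a regular model on any grid.*

*(a) With $C$ depending only on $L,T,d,r$,*

$$\mathcal R\le C|\Delta|\,(1+\mathbb E|X_0|^2)\sum_j\sup_x\operatorname{tr}F_j(x).$$

*(b) Suppose $\sigma$ is constant. Let $\kappa\ge0$ and a matrix $\Gamma\succeq\sigma\sigma^\top$ satisfy*

$$\nabla\Phi_k(x)\,\Gamma\,\nabla\Phi_k(x)^\top\preceq\Gamma+\kappa\Delta_k\sigma\sigma^\top\quad\text{for all }k,x.\tag{4}$$

*Then*

$$\mathcal R\le|\Delta|\Big[\frac12\sum_j\mathbb E\operatorname{tr}\big(\Gamma F_j(X_j)\big)+\kappa\mathcal I\Big].$$

Condition (4) says that expansion of the dynamics can be offset through the noise directions. It holds for second-order systems, including the integrated Langevin and wave models of Anonymous (2026) after rescaling.

**Corollary 2.** *Consider a regular model $dQ=V\,dt$, $dV=f(t,Q,V)\,dt+dW$, where both partial Jacobians of $f$ have operator norm at most $L$. Suppose the record consists of $n$ measurements of position coordinates with independent $\mathcal N(0,\tau^2)$ errors. If $|\Delta|\le1/2$, then in every dimension*

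$$\mathcal R\le|\Delta|\Big[\frac n{2\tau^2}+8(1+2L)^2\mathcal I\Big].$$

## 5 Analytic Studies

We now test the constants and the hypotheses. All grids in this section are uniform.

### 5.1 Checks against exact models

**Proposition 1.** *Fix any $K\ge1$, $\Delta>0$, and $\kappa\ge0$. Among scalar linear models with one binary observation that satisfy the hypothesis of Theorem 1, the supremum of the ratio of the left side of (2) to its right side is one.*

Theorem 1 also gives the correct order in an example where the rate $O(\Delta)$ is false. Take $b=0$, $X_0\sim\mathcal N(0,1)$, and $Y=\mathbf 1\{X_K>0\}$. Both $\iota_{K-1,K}$ and $R_{K-1}$ are expectations of fixed positive functions of $X_{K-1}/\sqrt\Delta$. The first function is the binary entropy of the Gaussian distribution function, which is integrable. The density of $X_{K-1}$ is bounded, and it is bounded below near zero. Hence

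$$c\sqrt\Delta\le R_{K-1}\le\mathcal R\le\iota_{K-1,K}\le C\sqrt\Delta.$$

Theorem 2 does not extend to all degenerate noise. Take $X_0=(0,0)$, $\sigma=(1,0)^\top$, and $b=(0,b^{(2)})$. Let $b^{(2)}=\operatorname{sign}x^{(2)}$ if $x^{(2)}\ne0$ and $b^{(2)}=\operatorname{sign}x^{(1)}$ otherwise, with $\operatorname{sign}0=0$. Then $X_K^{(2)}=(T-\Delta)\operatorname{sign}\varepsilon_0$. If this coordinate is observed in Gaussian noise, $R_0$ tends to a positive limit.

### 5.2 Nonlinear benchmarks

Some restriction on the growth of the drift is also needed.

**Proposition 2.** *Let $d=1$, $b(x)=\alpha(x-x^3)$, $\sigma>0$ constant, and $X_0\sim\mathcal N(0,s^2)$. Fix $t^*>0$ with $\alpha s^2t^*\log3>1$. If the record contains a measurement $X_j+\tau\xi$ with $t_j\ge t^*$, then $\mathcal R\ge e^{c/\Delta}$ for some $c>0$ and all small $\Delta$.*

The Double Well benchmark of Anonymous (2026) has $\alpha\ge0.6$ and $s=1.25$, so $t^*=1$ qualifies. For such observation schedules, no curvature constant $M$ can hold uniformly over grids. The divergence comes from rare explosive Euler paths. These have little effect in total variation, where Theorem 2 gives a guarantee.

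**Proposition 3.** *Let $\sigma=\mathrm{Id}$, and let $b$ be Borel with*

$$x\cdot b(t,x)\le L(1+|x|^2),\qquad |b(t,x)|\le L(1+|x|)^L.$$

*Suppose $\mathbb Ee^{a|X_0|^2}<\infty$ for some $a>0$, and let the measurements be as in Corollary 1. Then, for small $\Delta$ and a constant $C$ independent of the grid,*

$$\mathbb E_Y\,\mathrm{TV}(p,q^*)\le C\sqrt\Delta\,\log^C(1/\Delta).$$

After rescaling, this covers Double Well and Lorenz–96.

## 6 Discussion and Limitations

The residual of Brownian Smoothing is controlled by information in the observations, under assumptions that can be read from the model. With nondegenerate additive noise, neither the likelihood nor a bounded drift needs to be continuous.

The bounds average over records and compare the sampler with the Euler posterior. They do not estimate training error or the distance to the continuous-time posterior. Our hypotheses concern the coefficients, so they do not formally contain every model with bounded curvature. The constant $B$ is a Euclidean bound and may itself grow with dimension. We do not know whether the logarithms in Theorem 2 are necessary. Degenerate noise combined with a superlinear drift, as in Kolmogorov flow, is not covered.

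## References

- A. Aghapour and E. Bayraktar. Why diffusion sampling can ignore ambient dimension: Rate-distortion bounds in KL and TV. arXiv:2605.07969, 2026.
- Anonymous. Brownian smoothing via the driving noise. Submission to ICLR 2027, 2026.
- S. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 163, 1999.
- G. Conforti, A. Durmus, and M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. arXiv:2308.12240, 2023.
- H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer, 1985.
- E. Gobet and E. Temam. Discrete time hedging errors for options with irregular payoffs. *Finance Stoch.*, 5, 2001.
- S. Godsill, A. Doucet, and M. West. Monte Carlo smoothing for nonlinear time series. *J. Amer. Statist. Assoc.*, 99, 2004.
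- L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97, 1975.
- M. Hutzenthaler, A. Jentzen, and P. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. *Proc. R. Soc. A*, 467, 2011.
- P. Imkeller, R. Likibi Pellat, and O. Menoukeu Pamen. Differentiability of quadratic forward-backward SDEs with rough drift. arXiv:2210.05622, 2022.
- T. Kaneko and Y. Nakano. Total variation bounds for Schrödinger–Föllmer sampling of boundary-vanishing densities. arXiv:2611.02542, 2026.
- J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 49, 2013.
- R. Likibi Pellat, E. Che Fonka, and O. Menoukeu Pamen. Time discretization of quadratic forward-backward SDEs with singular drifts. arXiv:2412.08497, 2024.
- I. Manchester and J.-J. Slotine. Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design. *IEEE Trans. Automat. Control*, 62, 2017.
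- F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173, 2000.
- M. Peligrad and S. Utev. A new maximal inequality and invariance principle for stationary sequences. *Ann. Probab.*, 33, 2005.
- H. Rauch, F. Tung, and C. Striebel. Maximum likelihood estimates of linear dynamic systems. *AIAA J.*, 3, 1965.
- G. Reeves and H. Pfister. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.
- H.-C. Ruiz and H. Kappen. Particle smoothing for hidden diffusion processes: Adaptive path integral smoother. *IEEE Trans. Signal Process.*, 65, 2017.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- C. Villani. Hypocoercivity. *Mem. Amer. Math. Soc.*, 202, 2009.
- M. Wainwright. Denoising growth complexity: Data geometry and certified schedules for diffusion sampling. arXiv:2607.26285, 2026.
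- J. Zhang. A numerical scheme for BSDEs. *Ann. Appl. Probab.*, 14, 2004.

## A Related Work

**Brownian Smoothing.** The sampler, the decomposition (1), and the use of the Gaussian log-Sobolev inequality on each step's residual come from Anonymous (2026). That paper bounds each step by a Hessian. We compare different steps with one another.

**Gaussian reference processes.** Conforti et al. (2023) replace Lipschitz assumptions on the score by finite Fisher information. For a Brownian reference, Kaneko & Nakano (2026) bound the path KL error by $\Delta/2$ times the relative Fisher information. Reeves & Pfister (2025) telescope mutual information increments, and Aghapour & Bayraktar (2026) and Wainwright (2026) give related bounds adapted to the data. Theorem 1 uses this telescoping idea. It adds nonlinear dynamics, repeated observations through arbitrary kernels, and the optimal drift term. The rate $\sqrt\Delta$ for a threshold parallels the squared hedging error for digital options (Gobet & Temam, 2001).

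**Backward equations.** In continuous time, the log future likelihood solves a quadratic backward SDE. The residual is analogous to the path regularity of its control, and the score martingale in Theorem 3 follows that literature (Zhang, 2004). Imkeller et al. (2022) prove path regularity in continuous time for rough drifts. For an Euler-based scheme, Likibi Pellat et al. (2024) obtain squared error $O(\Delta^{1-\eta})$ for every $\eta>0$. They assume a bounded Dini continuous drift and bounded Lipschitz terminal data, and their constants depend on $d$ and $T$. Their error is measured against the continuous solution, so it differs from $\mathcal R$. We know of no earlier bound on $\mathcal R$ for measurable drifts.

**Other tools.** The dyadic recursion in Theorem 2 adapts an idea from martingale approximation (Peligrad & Utev, 2005). Condition (4) is a discrete control contraction condition (Manchester & Slotine, 2017), and Corollary 2 uses a twisted norm as in hypocoercivity (Villani, 2009). The explosion mechanism in Proposition 2 is due to Hutzenthaler et al. (2011).

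## B Proofs

### B.1 Auxiliary statements

Let $\mathcal F_k=\sigma(X_0,\varepsilon_{0:k-1})$ and $\mathcal G_k=\mathcal F_k\vee\sigma(Y)$. By the Markov property, $\pi_k$ is the law of $\varepsilon_k$ given $\mathcal G_k$. Put

$$I_k=I(\varepsilon_k;Y\mid\mathcal F_k)=\mathbb ED_{\rm KL}(\pi_k\|\mathcal N_0),\qquad\mathcal E_k=\tfrac12\mathbb E|m_k|^2\le r/2.$$

The identity $D_{\rm KL}(\pi_k\|\mathcal N_a)=D_{\rm KL}(\pi_k\|\mathcal N_{m_k})+\frac12|m_k-a|^2$ and the chain rule give

$$I_k=R_k+\mathcal E_k,\qquad\sum_kI_k=\mathcal I.\tag{5}$$

We use two further consequences of the chain rule.

- **(C1)** If $V_1,\dots,V_n$ are independent given $(U,\mathcal F)$, then $I(U;V_{1:n}\mid\mathcal F)\le\sum_iI(U;V_i\mid\mathcal F)$.
- **(C2)** If $Z$ and $V$ are independent given $(U,\mathcal F)$, then $I(U;V\mid\mathcal F,Z)\le I(U;V\mid\mathcal F)$.

We also use three published results.

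- **Log-Sobolev inequality** (Gross, 1975). If $\pi\propto f\mathcal N_0$ with $f$ positive and locally Lipschitz, then $D_{\rm KL}(\pi\|\mathcal N_a)\le\frac12\mathbb E_\pi|\nabla\log f-a|^2$.
- **Transport inequality** (Otto & Villani, 2000). If a probability density satisfies $-\nabla^2\log\rho\succeq c\,\mathrm{Id}$ with $c>0$, then $W_2^2(\nu,\rho)\le\frac2cD_{\rm KL}(\nu\|\rho)$ for all $\nu$.
- **Föllmer's formula** (Föllmer, 1985; Lehec, 2013). Let $Z$ be a Brownian bridge on $[0,1]$ from zero to a random endpoint with law $\pi$, where $D_{\rm KL}(\pi\|\mathcal N_0)<\infty$. Then $u_s=\mathbb E[Z_1-Z_s\mid Z_{[0,s]}]/(1-s)$ is a martingale. For $s_0<1$, the relative entropy of $Z_{[0,s_0]}$ with respect to Wiener measure is $\frac12\int_0^{s_0}\mathbb E|u_s|^2ds$.

The next lemma is a standard use of entropy duality (Bobkov & Götze, 1999).

**Lemma 1.** *Suppose $\log\mathbb E_\mu e^{v\cdot V}\le a^2|v|^2+c$ for all vectors $v$. Then every probability measure $\nu$ satisfies*

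$$|\mathbb E_\nu V|^2\le4a^2\big(D_{\rm KL}(\nu\|\mu)+c\big).$$

*If $c\le1$, then also $|\mathbb E_\nu V-\mathbb E_\mu V|^2\le Ca^2D_{\rm KL}(\nu\|\mu)$, with $C$ universal.*

*Proof.* Duality gives $v\cdot\mathbb E_\nu V\le D_{\rm KL}(\nu\|\mu)+a^2|v|^2+c$. Choose $v=\mathbb E_\nu V/(2a^2)$.

If $c\le1$, each unit projection of $V$ exceeds $t$ in absolute value with probability at most $2e^{1-t^2/(4a^2)}$. The centering property of sub-Gaussian variables (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8) then gives $\log\mathbb E_\mu e^{v\cdot(V-\mathbb E_\mu V)}\le Ca^2|v|^2$. Apply the first claim to $V-\mathbb E_\mu V$ with $c=0$. ∎

### B.2 Proof of Theorem 1

**Likelihood of later observations.** Fix $k\le K-2$ and write $Y'=Y_{>k+1}$. Let $P_z$ be the law of $Y'$ when $X_{k+2}\sim\mathcal N(z,\Delta_{k+1}\mathrm{Id})$. Let $\mu_y$ be the law of $X_{k+2}$ given $Y'=y$ when $z=0$. Then

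$$h(z,y):=\frac{dP_z}{dP_0}(y)=\int\exp\Big(\frac{z\cdot x-|z|^2/2}{\Delta_{k+1}}\Big)\mu_y(dx).$$

For $P_0$-almost every $y$, this is finite at all rational $z$. The domain of a Laplace transform is convex, so $h(\cdot,y)$ is finite, positive, and smooth everywhere. Differentiation gives

$$\nabla_z\log h(\Phi_{k+1}(X_{k+1}),Y')=m_{k+1}/\sqrt{\Delta_{k+1}}.$$

**Comparison of consecutive steps.** Given $(X_k,Y')$, the density of $\varepsilon_k$ relative to $\mathcal N_0$ is proportional to

$$f(e)=h\big(\Phi_{k+1}(\Phi_k(X_k)+\sqrt{\Delta_k}\,e),Y'\big).$$

This function is positive and locally Lipschitz. Almost surely,

$$|\nabla\log f(\varepsilon_k)|^2\le\frac{\Delta_k}{\Delta_{k+1}}(1+\kappa\Delta_{k+1})|m_{k+1}|^2.$$

Since $Y_{k+1}$ and $Y'$ are independent given $(X_k,\varepsilon_k)$, (C1) and the log-Sobolev inequality give

$$I_k\le\iota_{k,k+1}+I(\varepsilon_k;Y'\mid X_k)\le\iota_{k,k+1}+\frac{\Delta_k}{\Delta_{k+1}}(1+\kappa\Delta_{k+1})\mathcal E_{k+1}.$$

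At the last step, $I_{K-1}=\iota_{K-1,K}$.

**Summation.** We may assume $\mathcal J<\infty$, so every $I_k$ is finite. Put $a_k=\mathcal E_k/\Delta_k$ and $a_K=\mathcal E_K=0$. By (5),

$$\frac{R_k}{\Delta_k}\le\frac{\iota_{k,k+1}}{\Delta_k}+a_{k+1}-a_k+\kappa\mathcal E_{k+1}.$$

Summing gives $\mathcal R/|\Delta|\le\mathcal J+\kappa(\mathcal I-\mathcal R)$, which is (2). ∎

### B.3 Proof of Theorem 2

In this subsection $C$ denotes a universal constant. Put $\beta=B\sqrt\Delta$ and

$$\mathcal A=\Delta\mathcal J_B+\beta^2\mathcal I+K\beta^4.$$

We may assume $\mathcal A<\infty$. We must show $\mathcal R\le C\ell\mathcal A$.

Divide the state by $\sqrt\Delta$, so that $X_{k+1}=X_k+b_k+\varepsilon_k$, where $b_k$ is a function of $X_k$ with $|b_k|\le\beta$. Continue the chain beyond $K$ with zero drift and no observations. Then $m_k=0$ and $I_k=0$ for $k\ge K$.

Write $\varepsilon_k=W_{k+1}-W_k$ for a Brownian motion $W$ obtained by inserting independent bridges. For real $t$, let $\mathcal F_t=\sigma(X_0,W_{[0,t]})$ and $\mathcal G_t=\mathcal F_t\vee\sigma(Y)$. The added bridges change none of $\pi_k,m_k,I_k$.

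The central estimate concerns combinations of the noise whose coefficients sum to zero.

**Lemma 2 (Bridge estimate).** *Let $N\ge2$ be an integer with $N\beta^2\le1/4$. Let $0\le s<1$, and let $\psi$ be a real step function on $[s,N]$ with $\int\psi=0$. Then*

$$\sum_{k\ge0}\mathbb E\,\Big|\mathbb E\Big[\int_s^N\psi(t)\,dW_{k+t}\,\Big|\,\mathcal G_{k+s}\Big]\Big|^2\le CN^2\|\psi\|_2^2\,\mathcal A.$$

*Proof.* Normalize $\|\psi\|_2=1$ and put $\omega=\beta\sqrt N\le1/2$. Terms with $k\ge K$ vanish, so fix $k<K$. Let $D$ be the stochastic integral and let $U=X_{k+N}$. We work conditionally on $\mathcal F_{k+s}$, and average over it in (8) and (9).

**Removing the drift.** Set

$$\Lambda=-\sum_{i=k+1}^{k+N-1}\big(b_i\cdot\varepsilon_i+\tfrac12|b_i|^2\big),\qquad\widetilde W_t=W_t-W_{k+s}+\int_{k+1}^{t\vee(k+1)}b_{\lfloor t'\rfloor}\,dt'.$$

By Girsanov's theorem, $\widetilde W$ is Brownian on $[k+s,k+N]$ under $e^\Lambda\mathbb P$. Up to a known shift, $U=\widetilde W_{k+N}$. Since $\int\psi=0$, the vector $\widetilde D=\int\psi(t)\,d\widetilde W_{k+t}$ is standard Gaussian and independent of $U$ under $e^\Lambda\mathbb P$. Moreover, $|D-\widetilde D|\le\beta\int|\psi|\le\omega$.

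Define $\chi=\log\big(\mathbb E[e^\Lambda\mid U]\,\mathbb E[e^{-\Lambda}\mid U]\big)\ge0$ and $\eta=\chi+\omega^2$. Cauchy–Schwarz and Bayes' formula give

$$\mathbb E[e^{v\cdot\widetilde D}\mid U]^2\le\mathbb E[e^{2v\cdot\widetilde D+\Lambda}\mid U]\;\mathbb E[e^{-\Lambda}\mid U]=e^{2|v|^2+\chi}.$$

Consequently,

$$\log\mathbb E[e^{v\cdot D}\mid U]\le2|v|^2+\eta/2.\tag{6}$$

**The tail of $\eta$.** We have $e^{\chi/2}\le\mathbb E[\cosh\Lambda\mid U]\le\mathbb E[e^{\Lambda^2/2}\mid U]$. Raising this to the power $1/(4\omega^2)\ge1$ and using Jensen's inequality gives

$$\mathbb Ee^{\chi/(8\omega^2)}\le\mathbb Ee^{\Lambda^2/(8\omega^2)}.$$

The martingale sum $Z=\sum_ib_i\cdot\varepsilon_i$ satisfies $\mathbb Ee^{tZ}\le e^{t^2\omega^2/2}$. Averaging over $t\sim\mathcal N(0,1/(2\omega^2))$ yields $\mathbb Ee^{Z^2/(4\omega^2)}\le\sqrt2$. Since $\Lambda^2\le2Z^2+\omega^4/2$, we conclude that

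$$\log\mathbb Ee^{\eta/(8\omega^2)}\le1,\qquad\mathbb E\eta^2\le C\omega^4.\tag{7}$$

**Information passing through the endpoint.** Let $\zeta=\mathbb E[D\mid U]$, so $\mathbb E\zeta=0$. Lemma 1 with $\nu=\mu$ and (6) give $|\zeta|^2\le4\eta$. Hence $v\cdot\zeta\le8\omega^2|v|^2+\eta/(8\omega^2)$, and (7) gives

$$\log\mathbb Ee^{v\cdot\zeta}\le8\omega^2|v|^2+1.$$

Apply the second part of Lemma 1 to the laws of $U$ with and without conditioning on $Y$. Data processing and (C2) then yield

$$\mathbb E\big|\mathbb E[\zeta\mid\mathcal G_{k+s}]\big|^2\le C\omega^2I(U;Y\mid\mathcal F_{k+s})\le C\omega^2\sum_{i=k}^{k+N-1}I_i.\tag{8}$$

**Observations inside the block.** Put $\zeta'=\mathbb E[D\mid U,Y]$ and

$$H=D_{\rm KL}\big(\mathcal L(D\mid U,Y)\,\|\,\mathcal L(D\mid U)\big).$$

On $\{\eta\le2\}$, (6) and the second part of Lemma 1 give $|\zeta'-\zeta|^2\le CH$. On $\{\eta>2\}$, the first part gives $|\zeta'-\zeta|^2\le C(H+\eta)\le C(H+\eta^2)$.

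The average of $H$ is at most $I(W_{[k,k+N]};Y\mid\mathcal F_{k+s},U)$. Given $\mathcal F_{k+N}$, the groups $Y_{\le k},Y_{k+1},\dots,Y_{k+N-1},Y_{\ge k+N}$ are independent. The conditional laws of the first and last groups depend only on $\mathcal F_k$ and $U$, so these groups contribute zero in (C1). By (C2), each remaining $Y_j$ contributes at most $\iota_{k,j}$. Thus

$$\mathbb E|\zeta'-\zeta|^2\le C\sum_{k<j<k+N}\iota_{k,j}+C\omega^4.\tag{9}$$

**Summation.** We have $\mathbb E[D\mid\mathcal G_{k+s}]=\mathbb E[\zeta\mid\mathcal G_{k+s}]+\mathbb E[\zeta'-\zeta\mid\mathcal G_{k+s}]$. Sum (8) and (9) over $k<K$. Each $I_i$ appears at most $N$ times. Since $N\Delta\le B^{-2}$, the terms $\iota_{k,j}$ sum to at most $N^2\Delta\mathcal J_B$. The total is at most $CN^2(\beta^2\mathcal I+\Delta\mathcal J_B+K\beta^4)$. ∎

A second lemma handles the last instants of each step.

**Lemma 3.** *Let $|V|\le2\beta$ with $\beta^2\le1/8$, and let $U=V+\varepsilon$ with $\varepsilon$ an independent standard Gaussian vector. If $V\to U\to Y'$ is a Markov chain, then $I(V;Y')\le8\beta^2I(U;Y')$.*

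*Proof.* Let $\mu$ be the law of $V$ and $\rho$ the law of $U$. The law of $V$ given $U=u$ is $\mathsf K_u(dv)\propto e^{u\cdot v-|v|^2/2}\mu(dv)$. This exponential family has covariance at most $4\beta^2\mathrm{Id}$. Therefore

$$D_{\rm KL}(\mathsf K_u\|\mathsf K_{u'})\le2\beta^2|u-u'|^2,\qquad-\nabla^2\log\rho(u)=\mathrm{Id}-\operatorname{Cov}(\mathsf K_u)\succeq\tfrac12\mathrm{Id}.$$

Joint convexity of KL and the transport inequality give, for every $\nu$,

$$D_{\rm KL}(\nu\mathsf K\|\rho\mathsf K)\le2\beta^2W_2^2(\nu,\rho)\le8\beta^2D_{\rm KL}(\nu\|\rho).$$

Take $\nu=\mathcal L(U\mid Y')$. Then $\nu\mathsf K=\mathcal L(V\mid Y')$ and $\rho\mathsf K=\mu$, and averaging proves the claim. ∎

We now prove the theorem in three steps.

**Step 1: increments of the optimal shifts.** Consider the Hilbert space of $(\mathcal G_k)$-adapted sequences with norm $\|f\|^2=\sum_{k\ge0}\mathbb E|f_k|^2$. The operator $(Sf)_k=\mathbb E[f_{k+1}\mid\mathcal G_k]$ is a contraction. Its adjoint is the isometry $S^*f=(0,f_0,f_1,\dots)$. We have $(S^im)_k=\mathbb E[\varepsilon_{k+i}\mid\mathcal G_k]$ and $\|m\|^2\le2\mathcal I$.

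Let $n_*$ be the largest power of two with $n_*\beta^2\le1/8$. For powers of two $n\le n_*$, put $w_n=n^{-1}\sum_{i=0}^{n-1}S^im$. Lemma 2 with $s=0$, $N=2n$, and $\psi=(\mathbf 1_{[0,n)}-\mathbf 1_{[n,2n)})/n$ gives

$$\|(1-S^n)w_n\|\le C\sqrt{n\mathcal A}.$$

Since $w_1=m$ and $w_n-w_{2n}=\frac12(1-S^n)w_n$, a geometric sum gives $\|m-w_n\|\le C\sqrt{n\mathcal A}$. Hence

$$\|(1-S^n)m\|\le C\sqrt{n\mathcal A}.\tag{10}$$

Define $x_n\ge0$ by

$$nx_n^2=\langle m,(1-S^n)m\rangle=\tfrac12\|(1-S^{*n})m\|^2.$$

The identity $2(1-S^n)-(1-S^{2n})=(1-S^n)^2$ and (10) imply

$$2n(x_n^2-x_{2n}^2)=\langle(1-S^{*n})m,(1-S^n)m\rangle\le Cnx_n\sqrt{\mathcal A}.$$

If $x_n>x_{2n}$, then $x_n(x_n-x_{2n})\le x_n^2-x_{2n}^2$. So in all cases $x_n\le x_{2n}+C\sqrt{\mathcal A}$.

At the top scale, $x_{n_*}^2\le2\|m\|^2/n_*\le64\beta^2\mathcal I$. Summing over the $\log_2n_*$ smaller scales yields

$$\sum_k\mathbb E|m_{k+1}-m_k|^2\le2x_1^2\le C\mathcal A\log^2(1/\beta).\tag{11}$$

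**Step 2: the interior of each step.** Put $\theta=\beta^8/d$, $s_0=1-\theta$, and

$$u_{k,s}=\frac{\mathbb E[W_{k+1}-W_{k+s}\mid\mathcal G_{k+s}]}{1-s}.$$

Apply Föllmer's formula conditionally on $\mathcal G_k$. With the chain rule, it gives

$$I_k=\frac12\int_0^{s_0}\mathbb E|u_{k,s}|^2ds+I(\varepsilon_k;Y\mid\mathcal F_{k+s_0}).$$

The martingale $u_{k,s}$ starts at $m_k$. Subtracting $\mathcal E_k$ therefore gives

$$R_k\le\frac12\int_0^{s_0}\mathbb E|u_{k,s}-m_k|^2ds+I(\varepsilon_k;Y\mid\mathcal F_{k+s_0}).\tag{12}$$

Lemma 2 with $N=2$ and $\psi=(1-s)^{-1}\mathbf 1_{[s,1)}-\mathbf 1_{[1,2)}$ shows that

$$\sum_k\mathbb E\big|u_{k,s}-\mathbb E[m_{k+1}\mid\mathcal G_{k+s}]\big|^2\le\frac{C\mathcal A}{1-s}.$$

By Jensen's inequality, $\mathbb E|\mathbb E[m_{k+1}\mid\mathcal G_{k+s}]-m_k|^2\le\mathbb E|m_{k+1}-m_k|^2$. Using (11), the integrals in (12) sum to at most

$$C\mathcal A\big(\log(1/\theta)+\log^2(1/\beta)\big)\le C\ell\mathcal A.$$

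**Step 3: the end of each step.** Let $\xi=W_{k+1}-W_{k+s_0}$ and $Y'=Y_{>k+1}$. By (C1) and (C2), the last term of (12) is at most $\iota_{k,k+1}+I(\xi;Y'\mid\mathcal F_{k+s_0})$.

Condition on $\mathcal F_{k+s_0}$, and put $V=\xi+b_{k+1}$ and $U=V+\varepsilon_{k+1}$. Then $V$ is a function of $\xi$, and $U$ equals $X_{k+2}$ up to a known shift. Thus $\xi\to V\to U\to Y'$ is a Markov chain.

Let $G=\{|\xi|\le\beta\}$. Since $\mathbb E|\xi|^2=\beta^8$, we have $\mathbb P(G^c)\le\beta^6$. The entropy of $\mathbf 1_G$ is therefore at most $C\beta^4$, and

$$I(\xi;Y')\le C\beta^4+\mathbb P(G)\,I(V;Y'\mid G)+\mathbb P(G^c)\,I(V;U\mid G^c).$$

On $G$ we have $|V|\le2\beta$, so Lemma 3 and (C2) bound the middle term by $8\beta^2I(U;Y')$. On $G^c$ we have $|V|\le2|\xi|$. Comparing $\mathcal N_V$ with $\mathcal N_0$ bounds the last term by $\frac12\mathbb E[|V|^2\mathbf 1_{G^c}]\le2\beta^8$.

Average over $\mathcal F_{k+s_0}$ and use $I(U;Y'\mid\mathcal F_{k+s_0})\le I_k+I_{k+1}$. This gives

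$$I(\varepsilon_k;Y\mid\mathcal F_{k+s_0})\le\iota_{k,k+1}+8\beta^2(I_k+I_{k+1})+C\beta^4.$$

These terms sum over $k<K$ to at most $C\mathcal A$. Together with Step 2, this proves (3). ∎

### B.4 Proof of Theorem 3

**Score identities.** Define $H_K=1$, $\Psi_k=g_k(Y_k\mid\cdot)H_k$, and

$$H_k(x)=\int\Psi_{k+1}\big(\Phi_k(x)+\sqrt{\Delta_k}\,\sigma(t_k,x)e\big)\,\mathcal N_0(de).$$

For each record, backward induction shows that these functions are positive, bounded, and $C^1$ with bounded gradient. At $x=X_k$, the normalized integrand is the density of $\pi_k$ relative to $\mathcal N_0$.

Put $z_k=\nabla\log H_k(X_k)$ and $\hat z_k=\nabla\log\Psi_k(X_k)$. With $\sigma^{(i)}$ denoting the columns of $\sigma$, let

$$A_k=\nabla\Phi_k(X_k)+\sqrt{\Delta_k}\sum_i\varepsilon_k^{(i)}\nabla\sigma^{(i)}(t_k,X_k).$$

Then

$$z_k=\mathbb E[A_k^\top\hat z_{k+1}\mid\mathcal G_k],\qquad\mathbb E[\hat z_k\hat z_k^\top\mid\mathcal F_k]=F_k(X_k)+\mathbb E[z_kz_k^\top\mid\mathcal F_k].\tag{13}$$

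The first identity follows by differentiating under the integral. The second holds because, given $\mathcal F_k$, the observation score is centered and independent of $z_k$.

Let $\bar F=\sum_j\sup_x\operatorname{tr}F_j(x)$. For fixed $v$ we have $\mathbb E[|A_kv|^2\mid\mathcal F_k]\le(1+C\Delta_k)|v|^2$, and $A_k$ is $\mathcal F_{k+1}$-measurable. Jensen's inequality and backward induction in (13), starting from $z_K=0$, give

$$\mathbb E[\hat z_k\hat z_k^\top\mid\mathcal F_k]\preceq e^{CT}\bar F\,\mathrm{Id}.\tag{14}$$

The mean $m_k$ minimizes $a\mapsto D_{\rm KL}(\pi_k\|\mathcal N_a)$. So for any $\mathcal G_k$-measurable vector $c$, the log-Sobolev inequality gives

$$R_k\le\frac{\Delta_k}2\,\mathbb E\big|\sigma(t_k,X_k)^\top(\hat z_{k+1}-c)\big|^2.\tag{15}$$

Below, $|z|_\Gamma^2=z^\top\Gamma z$.

**Part (a): matrix weights.** Condition on $X_0$ and put $w_k=1+|X_k|^2$. Define adapted matrices by $N_0=0$ and

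$$\Gamma_k=w_k\mathrm{Id}+N_k,\qquad N_{k+1}=\big(A_k\Gamma_kA_k^\top-w_{k+1}\mathrm{Id}\big)_+,$$

where the subscript denotes the spectral positive part. Then $\Gamma_k\succeq w_k\mathrm{Id}$ and $\Gamma_{k+1}\succeq A_k\Gamma_kA_k^\top$.

In Frobenius norm, $\|N_{k+1}\|\le\|N_k+\Xi_k\|$, where

$$\Xi_k=A_k\Gamma_kA_k^\top-\Gamma_k-(w_{k+1}-w_k)\mathrm{Id}.$$

The terms of order $\sqrt{\Delta_k}$ in $\Xi_k$ and in $w_{k+1}-w_k$ are linear in $\varepsilon_k$. Given $\mathcal F_k$, both quantities therefore have mean of norm at most $C\Delta_k(w_k+\|N_k\|)$ and second moment at most $C\Delta_k(w_k+\|N_k\|)^2$. Expanding the squares gives

$$\mathbb E[w_{k+1}^2+\|N_{k+1}\|^2]\le(1+C\Delta_k)\,\mathbb E[w_k^2+\|N_k\|^2].$$

Hence $\mathbb Ew_k+\mathbb E\|\Gamma_k\|\le Cw_0$ for all $k$.

**Part (a): summation.** By (13) and orthogonality of conditional expectation,

$$\begin{aligned}\mathbb E\big[w_k|A_k^\top\hat z_{k+1}-z_k|^2\big]&\le\mathbb E|A_k^\top\hat z_{k+1}|_{\Gamma_k}^2-\mathbb E|z_k|_{\Gamma_k}^2\\&\le\mathbb E\operatorname{tr}\big(\Gamma_{k+1}F_{k+1}(X_{k+1})\big)+\mathbb E|z_{k+1}|_{\Gamma_{k+1}}^2-\mathbb E|z_k|_{\Gamma_k}^2.\end{aligned}$$

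All terms are finite by (14), and their sum over $k$ is at most $C\bar Fw_0$. Also by (14),

$$\mathbb E\big[w_k|(A_k-\mathrm{Id})^\top\hat z_{k+1}|^2\big]\le C\Delta_k\bar Fw_0.$$

Combining the two estimates gives $\sum_k\mathbb E[w_k|\hat z_{k+1}-z_k|^2]\le C\bar Fw_0$. Apply (15) with $c=z_k$, use $\|\sigma(t_k,X_k)\|^2\le Cw_k$, and average over $X_0$.

**Part (b).** Now $A_k=\nabla\Phi_k(X_k)$ is $\mathcal F_k$-measurable. With $\bar z_k=\mathbb E[\hat z_{k+1}\mid\mathcal G_k]$, we have $z_k=A_k^\top\bar z_k$. Gaussian integration by parts gives $m_k=\sqrt{\Delta_k}\,\sigma^\top\bar z_k$. Thus (4) implies

$$|z_k|_\Gamma^2\le|\bar z_k|_\Gamma^2+\kappa|m_k|^2.$$

Use (15) with $c=\bar z_k$, together with $\sigma\sigma^\top\preceq\Gamma$ and (13):

$$\frac{2R_k}{\Delta_k}\le\mathbb E|\hat z_{k+1}|_\Gamma^2-\mathbb E|\bar z_k|_\Gamma^2\le\mathbb E\operatorname{tr}\big(\Gamma F_{k+1}(X_{k+1})\big)+\mathbb E|z_{k+1}|_\Gamma^2-\mathbb E|z_k|_\Gamma^2+2\kappa\mathcal E_k.$$

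Summing and using $\sum_k\mathcal E_k\le\mathcal I$ proves the claim. ∎

### B.5 Proofs of the corollaries

**Corollary 1.** For one measurement at index $j$, put $V=\mathbb E\operatorname{Var}(\phi(X_j)\mid X_k)$. Gaussian laws maximize entropy at fixed variance, so

$$I(X_j;\phi(X_j)+\tau\xi\mid X_k)\le\tfrac12\log(1+V/\tau^2)\le V/(2\tau^2).$$

By (C1), $\mathcal I\le\frac n2\log(1+v/\tau^2)$.

For $j=k+1$, the Gaussian Poincaré inequality gives $V\le\Delta_k$, so $\mathcal J\le n/(2\tau^2)$. Under the hypothesis of Theorem 1, the same inequality applied to all inputs gives $V\le Te^{\kappa T}$ for $k=0$.

If $|b|\le B$ and $\delta=t_j-t_k$, then $X_j$ is within $B\delta$ of $X_k+\sum_{i=k}^{j-1}\sqrt{\Delta_i}\,\varepsilon_i$. Hence $\sqrt V\le\sqrt\delta+B\delta$, which is at most $2\sqrt\delta$ when $\delta\le B^{-2}$. This gives $\mathcal J_B\le2n/\tau^2$ and the stated value of $v$. ∎

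**Corollary 2.** Split a vector as $(a,c)$ according to position and velocity, and define $\Gamma$ by

$$|(a,c)|_\Gamma^2=|a-c|^2+|c|^2.$$

Then $\Gamma\succeq\sigma\sigma^\top$ and $\sum_j\operatorname{tr}(\Gamma F_j)=n/\tau^2$.

Write $e=a-c$, $\delta=\Delta_k$, and $L'=1+2L$. The map $\nabla\Phi_k^\top$ sends $(e,c)$ to

$$e^+=(1-\delta)e+\delta(\partial_Qf-\partial_Vf-\mathrm{Id})^\top c,\qquad c^+=\delta e+c+\delta(\mathrm{Id}+\partial_Vf)^\top c.$$

Convexity of the square gives

$$|e^+|^2\le(1-\delta)|e|^2+\delta L'^2|c|^2,\qquad|c^+|^2\le\delta|e|^2+\frac{(1+\delta L')^2}{1-\delta}|c|^2.$$

For $\delta\le1/2$, the sum is at most $|e|^2+|c|^2+8L'^2\delta|c|^2$. This is (4) with $\kappa=8L'^2$. ∎

### B.6 Proof of Proposition 1

Take $X_0=0$ and $\Phi_k(x)=\lambda x$, where $\lambda=\sqrt{1+\kappa\Delta}$. For $a>0$, put $c_k=a\lambda^{-k}$, so that $\sum_{k<K}c_k\varepsilon_k$ is a multiple of $X_K$. Define

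$$V_k=\sum_{i<k}c_i^2,\qquad f_k=e^{-V_k/2}\cosh\Big(\sum_{i<k}c_i\varepsilon_i\Big).$$

The martingale $f_k$ is the relative density of an equal mixture of two Gaussians with opposite means of squared length $V_k$. Hence

$$V_k/2-\log2\le\mathbb E[f_k\log f_k]\le V_k/2.$$

Let $\mathbb P(Y=1\mid X_K)=\min(1,\delta f_K)$ and $P_k=\mathbb P(Y=1\mid\mathcal F_k)$. Then $I_k=\mathbb E[\varphi(P_{k+1})-\varphi(P_k)]$, where

$$\varphi(x)=x\log x+(1-x)\log(1-x)=x\log x-x+O(x^2)\quad\text{on }[0,1].$$

We have $\mathbb EP_{k+1}=\mathbb EP_k$, and $P_k/\delta\uparrow f_k\in L^2$ as $\delta\downarrow0$. Dominated convergence gives

$$\lim_{\delta\downarrow0}I_k/\delta=\mathbb E[f_{k+1}\log f_{k+1}-f_k\log f_k]=c_k^2/2+O(1),$$

where the last error is at most $\log2$ in absolute value.

Symmetry gives $m_0=0$, so $\mathcal R\ge R_0=I_0$. The right side of (2) equals $\lambda^{-2}I_{K-1}+(1-\lambda^{-2})\sum_kI_k$, and

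$$\lambda^{-2}c_{K-1}^2+(1-\lambda^{-2})\sum_{k<K}c_k^2=c_0^2.$$

Letting $\delta\downarrow0$ and then $a\to\infty$ makes the ratio tend to one. ∎

### B.7 Proof of Proposition 2

Choose $a>2$ with $a/(2\alpha s^2)<t^*\log3$. The rescaled state $z_k=\sqrt{\alpha\Delta}\,X_k$ satisfies

$$z_{k+1}=(1+\alpha\Delta)z_k-z_k^3+\sigma\sqrt\alpha\,\Delta\varepsilon_k.$$

Let $G$ be the event that $z_0^2\ge a$, $|\varepsilon_0|\le1$, and $|\varepsilon_k|\le\Delta^{-1/2}$ for $1\le k<K$. Gaussian tail estimates give

$$\mathbb P(G)=\exp\Big(-\frac{a+o(1)}{2\alpha s^2\Delta}\Big).$$

On $G$, for small $\Delta$, induction gives $|z_{k+1}|\ge|z_k|^3/2$ and $z_k^2/2\ge(a/2)^{3^k}$. Therefore

$$\Big|\frac{\partial X_j}{\partial\varepsilon_0}\Big|=\sigma\sqrt\Delta\prod_{k=1}^{j-1}|1+\alpha\Delta-3z_k^2|\ge\sigma\sqrt\Delta\,(a/2)^{3^{j-1}}.$$

Condition on $G$, $X_0$, and $\varepsilon_{1:K-1}$. Then $\varepsilon_0$ is a Gaussian restricted to $[-1,1]$, and $\varepsilon_0\mapsto X_j$ is monotone there. Write $\mathsf h$ for differential entropy. Adding independent noise does not decrease entropy, so a change of variables gives

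$$I(\varepsilon_0;X_j+\tau\xi)\ge\mathsf h(X_j)-\mathsf h(\tau\xi)\ge3^{j-1}\log(a/2)+\tfrac12\log\Delta-C.$$

By the chain rule, $\mathcal I$ is at least $\mathbb P(G)$ times this quantity. Since $j\ge t^*/\Delta$, the choice of $a$ makes the product exponentially large in $1/\Delta$. Finally, (5) gives $\mathcal R\ge\mathcal I-K/2$. ∎

### B.8 Proof of Proposition 3

**A truncated model.** Put $\tilde b=b\,\mathbf 1\{|x|\le\log K\}$, which is bounded by $B=L(1+\log K)^L$. Tildes refer to the model with this drift. For small $\Delta$ we have $B^2\Delta\le1/8$ and

$$|\tilde\Phi_k(x)|^2\le(1+2L\Delta)|x|^2+(2L+1)\Delta.$$

For $0<c\le1$ and $\Delta\le1/4$,

$$\mathbb Ee^{c|z+\sqrt\Delta\varepsilon|^2}=(1-2c\Delta)^{-d/2}e^{c|z|^2/(1-2c\Delta)}.$$

With $c_k=\min(a,1)e^{-(2L+4)t_k}$, these formulas give

$$\mathbb Ee^{c_{k+1}|\tilde X_{k+1}|^2}\le e^{C\Delta}\,\mathbb Ee^{c_k|\tilde X_k|^2}.$$

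Hence $\max_k\mathbb Ee^{c|\tilde X_k|^2}\le C$ with $c=c_K$. In particular $v\le C$ in Corollary 1, and $\tilde{\mathcal R}\le C\Delta\log^CK$.

Run both models with the same initial state, inputs, and measurement errors. Their paths and records agree on an event $G$ with

$$\delta:=\mathbb P(G^c)\le CKe^{-c\log^2K}.$$

**Stability of the shifts.** Regard $m_k$ and $\tilde m_k$ as Borel functions of the record, the initial state, and $\varepsilon_{0:k-1}$. Put $d_k=|m_k-\tilde m_k|$. Let $e_k$ be the direction of $m_k-\tilde m_k$, with $e_k=0$ when they agree.

The variable $e_k\cdot(m_k-\varepsilon_k)$ is centered in the original model, and $e_k\cdot(\tilde m_k-\varepsilon_k)$ is centered in the truncated model. Each has second moment at most $d$. On $G$, their difference is $d_k$. Cauchy–Schwarz on $G^c$ therefore gives

$$\mathbb E[d_k\mathbf 1_G]\le2\sqrt{d\delta}.$$

**Comparison of the samplers.** Let $\mathsf P$ be the joint law of $(Y,X_0,\varepsilon_{0:K-1})$. Let $\mathsf Q$ be the joint law with the same record marginal and conditional law $q^*$. Then $\mathbb E_Y\mathrm{TV}(p,q^*)=\mathrm{TV}(\mathsf P,\mathsf Q)$. The coupling and Pinsker's inequality give

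$$\mathrm{TV}(\mathsf P,\tilde{\mathsf P})\le\delta,\qquad\mathrm{TV}(\tilde{\mathsf P},\tilde{\mathsf Q})\le\sqrt{\tilde{\mathcal R}/2}.$$

Couple $\mathsf Q$ and $\tilde{\mathsf Q}$ sequentially. Their records and initial states can be made to agree except with probability $\delta$. While they agree, a maximal coupling fails at step $k$ with conditional probability at most $d_k$. With $\Theta=\min(1,\sum_kd_k)$, it follows that

$$\mathrm{TV}(\mathsf Q,\tilde{\mathsf Q})\le\delta+\tilde{\mathsf Q}\Big(\sum_kd_k>1\Big)+\mathbb E_{\tilde{\mathsf Q}}\sum_kd_k\mathbf 1\Big\{\sum_{i\le k}d_i\le1\Big\}\le\delta+2\,\mathbb E_{\tilde{\mathsf Q}}\Theta.$$

The stability estimate gives $\mathbb E_{\tilde{\mathsf Q}}\Theta\le\sqrt{\tilde{\mathcal R}/2}+\delta+2K\sqrt{d\delta}$. By the triangle inequality,

$$\mathrm{TV}(\mathsf P,\mathsf Q)\le3\sqrt{\tilde{\mathcal R}/2}+4\delta+4K\sqrt{d\delta}.$$

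The last two terms decay faster than any power of $\Delta$, which proves the proposition. ∎
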